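# Locating Weak Gaussian Effects in Heterogeneous Populations: The Exact Limit of Borrowing Strength through Hierarchy

Claude

*Autonomous unpublished manuscript*

## Summary

Risk models stratified by chronic conditions can borrow strength by assuming that a covariate which matters for one combination of conditions matters for every larger combination. This assumption says nothing about the signs or sizes of the effects. We ask how weak the effects can be if one is still to learn for which patients the covariate matters. We study a Gaussian model with $C\to\infty$ independent conditions of prevalence at most $1/2$. The variance $\sigma^2$ of a patient's number of conditions is of order $C$, and sample sizes may be equal or proportional to population shares. If every nonzero effect is at least $\sigma^{-a\sigma}$ times a typical standard error, the minimax share of misclassified patients tends to $\Phi(a)-1/2$. A randomized rule computed from one convex program attains this limit. Large effects are what hide the small ones. With equal sample sizes, prevalences $1/2$, and effects of comparable size, the threshold for consistent selection falls to $2^{-C/4+o(C)}$ standard errors. In the same balanced design, the adaptive vennLasso can misclassify half of the patients for every value of its tuning parameter, even with effects of $\exp(C^{1/3})$ standard errors.

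**Keywords:** Heterogeneity; Hierarchical selection; Minimax risk; Moment matching; Variable selection

## 1. Introduction

A health system that stratifies its patients by $C$ chronic conditions must model $K=2^C$ subpopulations. As conditions are added, each subpopulation carries less information, and many covariate effects become much smaller than their standard errors. Huling, Yu, Liang, and Smith (2018) proposed a structural remedy. They require a covariate that is relevant for a set of conditions to remain relevant when further conditions are present. Their estimator, the vennLasso, enforces this hierarchy with an overlapping group penalty (Jenatton, Audibert, and Bach, 2011). They established an oracle property for fixed $C$, and their simulations showed larger gains for larger $C$.

However, fixed-$C$ theory cannot tell us how much strength there is to borrow, because each subpopulation eventually has enough data of its own. It is also unclear that there should be much. The hierarchy restricts only the positions of the zeros. Blood pressure may have a large positive effect in one subpopulation and a minute negative effect in a neighboring one. In this article we ask how small the effects can be before it becomes impossible to tell, for most patients, whether the covariate is relevant.

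Several existing approaches bear on this question. For unstructured supports, Butucea et al. (2018) give the minimax Hamming risk, and effects far below one standard error cannot be located. Loper et al. (2022) increase the power of logically nested tests by combining each hypothesis with its descendants. Müller et al. (2023) study subgroup selection, and Biau (2026a,b) studies regression on binary covariates, under monotonicity or smoothness of the regression function itself. Our effects have neither property. The closest idea is from learning theory. Bshouty and Tamon (1996) showed that monotone Boolean functions are close to polynomials of degree $O(\sqrt C)$, so that $\exp\{O(\sqrt C\log C)\}$ labeled examples suffice for a fixed accuracy. Blais et al. (2015) give lower bounds of the form $\exp\{\Omega(\sqrt C)\}$. Approximation to a fixed accuracy is insufficient here, since large effects on a tiny share of the population can outweigh weak effects on all the rest.

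The main methodological contribution of this article is a selection rule that is insensitive to such large effects. It brackets the support between an outer and an inner estimate, both obtained from one convex program over a spectral subspace.

For a Gaussian model with many independent conditions, under the assumptions of Section 3.1, we determine the limiting minimax risk exactly and show that this rule attains it. Consistent selection is possible with effects smaller than every power of $1/C$. The risk depends strongly on the permitted ratio of the largest effect to the smallest. Unequal effects are known to harm particular methods, such as marginal screening (Roy, Tewari, and Zhu, 2022). Here they harm every method, as seemingly helpful edges do in semirandom community detection (Moitra, Perry, and Wein, 2016). Finally, we show that in the balanced design the adaptive vennLasso does not realize these gains as $C$ grows.

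## 2. Methodology

Identify a subpopulation with its set of conditions $S\subseteq\{1,\dots,C\}$. Conditions occur independently with known prevalences $\pi_i\in(0,1/2]$. The set $X$ of conditions of a random patient therefore has law
$$w(S)=\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i).$$
Write $v_i=\pi_i(1-\pi_i)$, $m=\mathrm E|X|$, and $\sigma^2=\operatorname{var}|X|=\sum_iv_i$.

We consider one covariate, with effect $\beta_S$ in subpopulation $S$, and observe independent statistics
$$Y_S\sim N(\sqrt{n_S}\,\beta_S,\,1).\tag{1}$$
The known number $n_S>0$ is an effective sample size. Standardized least squares estimates satisfy (1) when each subpopulation follows a Gaussian linear model with known variance. If the covariate is orthogonal to the others, they contain all the information about its effects.

Call a family $U$ of subpopulations *hierarchical* if $S\in U$ and $S\subseteq S'$ imply $S'\in U$. Let $J=\{S:\beta_S\ne0\}$. Huling et al. (2018) leave the subpopulation with no conditions outside the hierarchy. Its share is at most $e^{-\sigma^2}$, and we set $\beta_\varnothing=0$. For $b>0$ and $1\le\rho\le\infty$, define
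$$\Omega(b,\rho)=\{\beta:\ J\text{ is hierarchical, and } b\le|\beta_S|\le\rho b\text{ for }S\in J\}.$$
The case $\rho=\infty$ is the usual minimum signal condition.

A selection rule $s$ assigns to each $S$ a data-dependent inclusion probability $s(S)\in[0,1]$. Its false positive and false negative shares are
$$\mathrm{FP}(s)=\sum_{S\notin J}w(S)s(S),\qquad \mathrm{FN}(s)=\sum_{S\in J}w(S)\{1-s(S)\}.$$
The minimax share of misclassified patients is
$$R_C(b,\rho)=\inf_s\sup_{\beta\in\Omega(b,\rho)}\mathrm E_\beta\{\mathrm{FP}(s)+\mathrm{FN}(s)\}.$$
Tossing a coin gives risk $1/2$.

Our rule starts from the scores
$$T_S=1\{S\in W\}\,(1-\sqrt2\,e^{-Y_S^2/2}),\qquad g(S)=\mathrm ET_S=1\{S\in W\}\,(1-e^{-n_S\beta_S^2/4}).\tag{2}$$
The nonrandom family $W$ serves to discard subpopulations of very atypical size. The mean $g$ is nonnegative and vanishes outside $J$.

Next we compare a patient with a slightly sicker one. Fix $t\in(0,1]$ and $k\ge0$. Form $X'\supseteq X$ by adding each absent condition $i$ independently with probability $t\pi_i$. The law $w'$ of $X'$ is the product law with prevalences $\pi_i'=\pi_i+tv_i$. Put
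$$\Gamma(S,S')=P(X=S,\ X'=S',\ |X'\setminus X|\ge k),\qquad A_{SS'}=\frac{\Gamma(S,S')}{\sqrt{w(S)w'(S')}}.$$
For $\tau>0$, let $\Pi$ be the orthogonal projection onto the eigenvectors of $AA^\top$ with eigenvalue greater than $\tau$. Define
$$\mathcal H=\{h:\sqrt w\,h\in\operatorname{range}\Pi\},\qquad \eta=8\Big(C\max_S\Pi_{SS}\Big)^{1/2}.$$

Let $\psi(x)=\min\{1,(1-x)_+\}$, and let $L(x)=\int_x^\infty\psi(y)\,dy$ be the associated smoothed hinge loss. For $\lambda>0$, compute
$$\hat h=\operatorname*{argmin}_{h\in\mathcal H}\Big\{\sum_Sw(S)L(h(S))+\frac\lambda2Q(h)\Big\},\qquad Q(h)=\sum_Sw(S)(T_S+2\eta)h(S)^2.\tag{3}$$
If $Q$ is not positive definite on $\mathcal H$, set $\hat h=0$. The loss pulls $\hat h$ toward one, while the penalty holds it near zero wherever there is an effect. The outer estimate, the inner estimate, and the proposed rule are
$$u=\psi(\hat h),\qquad \ell(S')=\frac1{w'(S')}\sum_S\Gamma(S,S')u(S),\qquad \hat s=\frac{u+\ell}2.\tag{4}$$
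All three take values in $[0,1]$.

## 3. Computation and Asymptotic Properties

The rule requires one eigendecomposition of a $K\times K$ matrix, which does not involve the outcomes. Problem (3) is then a convex, piecewise quadratic problem in at most $K$ variables. There is no search over hierarchical families. Proofs of all results, with explicit tuning parameters, are in the Supplementary Material.

### 3.1. Assumptions

Limits are taken as $C\to\infty$, and the prevalences, the sample sizes, $b$, and $\rho$ may depend on $C$. Write $\Lambda=\sigma\log\sigma$. We use the following conditions.

**(C.1)** $0<\pi_i\le1/2$ for all $i$, and $\liminf\sigma^2/C>0$.

**(C.2)** $n_S\ge n_{S'}$ whenever $S\subseteq S'$, and there is a typical sample size $n$ such that $\log(n_X/n)/\Lambda\to0$ in probability.

Let $\mu=b\sqrt n$ be the smallest permitted effect, measured in typical standard errors.

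**(C.3)** For constants $\alpha\in(0,\infty)$ and $\kappa\in[1,2)$,
$$\Lambda^{-1}\log\min(\rho,1/\mu)\to\alpha,\qquad \log(1/\mu)=\sigma^{\kappa+o(1)}.$$

Equal sample sizes satisfy (C.2). Under (C.1), so do proportional sizes $n_S=Nw(S)$, with $n=Ne^{-H}$ and $H$ the entropy of $w$. This is because $\operatorname{var}\log w(X)=\sum_iv_i\log^2\{\pi_i/(1-\pi_i)\}=O(C)$. We call the design *balanced* if every $\pi_i=1/2$ and every $n_S=n$.

### 3.2. Asymptotic Results

Let $\Phi$ be the standard normal distribution function. Suprema below are over $\Omega(b,\rho)$.

**Theorem 1.** *Assume model (1) and conditions (C.1)–(C.3), and put $a_0=\alpha/(2-\kappa)$. Then*
$$R_C(b,\rho)\to\Phi(a_0)-\tfrac12 .$$
*More precisely, there are nonrandom tuning parameters, depending on $b$, $\rho$, and the design, for which*
$$\sup\mathrm E\{\mathrm{FN}(u)+\mathrm{FP}(\ell)\}\to0,\qquad \limsup\,\sup\mathrm E\{\mathrm{FP}(u)+\mathrm{FN}(\ell)\}\le2\Phi(a_0)-1,\tag{5}$$
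*so that $\hat s$ is asymptotically minimax. Conversely, every sequence of rules satisfies*
$$\liminf\,\{\sup\mathrm E\,\mathrm{FP}(s)+\sup\mathrm E\,\mathrm{FN}(s)\}\ge2\Phi(a_0)-1.\tag{6}$$

Mixtures of $u$ and $\ell$ thus trace out the optimal tradeoff between the two worst-case errors. The next result answers the question of the introduction.

**Corollary 1.** *Assume model (1), (C.1), and (C.2). If $\max\{0,\log(1/\mu)\}/(\sigma\log\sigma)\to a\in[0,\infty]$, then*
$$R_C(b,\infty)\to\Phi(a)-\tfrac12 .$$

For example, effects of $e^{-\sqrt C}$ standard errors can be located for all but a vanishing share of patients. With equal sample sizes and no hierarchy, any $\mu\to0$ gives limiting risk $1/2$. With proportional sample sizes, the corollary gives limiting risk $\Phi(a)-1/2$ at total information $Nb^2=e^H\sigma^{-2a\sigma}$.

The curve has an informal explanation. A typical subpopulation has $D=\sigma^{(2a+o(1))\sigma}$ subsets with $2a\sigma$ fewer conditions. Large effects placed at a density well below $1/D$ therefore force few other effects to be nonzero within a band of $2a\sigma$ levels. Such rare effects can imitate effects of squared size about $1/D$ spread over the whole band. The central band holds a share $2\Phi(a)-1$ of the patients, and half of them must be misclassified. In the other direction, simply averaging $D$ scores leaves noise of order $D^{-1/2}$. Problem (3) is what brings the required squared effect down to about $1/D$.

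This suggests that much weaker effects can be located once large effects are excluded. The following theorem says exactly how much they must be restricted.

**Theorem 2.** *Assume model (1) with the balanced design, and let $\mu=K^{-c}$ for a constant $c>0$.*

*(i) If $c<1/4$, then $R_C(b,\rho)\to0$ if and only if $\log\rho=o(\sqrt C)$. In that case, $\hat s$ with suitable tuning is uniformly consistent.*

*(ii) If $c>1/4$, then $R_C(b,\rho)\to1/2$ for every $\rho$.*

The scale $K^{-1/4}$ is the classical threshold for detecting a dense Gaussian signal (Ingster and Suslina, 2003). It applies even when the covariate is known to matter either in all subpopulations or in none. With comparable effects, the hierarchy gives the same exponent as that far stronger assumption. With $\rho=\infty$, Corollary 1 shows that the risk tends to $1/2$ for every $c>0$.

### 3.3. Finite-Sample Bounds and Misspecification

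The upper bounds follow from a result that requires neither Gaussian data nor a correctly specified hierarchy. Here $\mathrm{TV}$ denotes total variation distance.

**Theorem 3.** *Let $0<\pi_i\le1/2$, and let $T_S\in[-1,1]$ be any independent scores with means $g(S)\in[0,G]$, where $G>0$. Let $U$ be a hierarchical family outside which $g$ vanishes. For $\theta>0$, take*
$$\lambda=\{\theta(G\tau+3\eta)\}^{-1/2},\qquad \epsilon=\{(G\tau+3\eta)/\theta\}^{1/4}.$$
*With probability at least $1-2e^{-C}$,*
$$\sum_{S:\,g(S)\ge\theta}w(S)\{1-u(S)\}\le\epsilon,\qquad \sum_{S\notin U}w(S)\ell(S)\le e^{t^2\sigma^2}(\sqrt\tau+\epsilon)^{1/2}.\tag{7}$$
*For all values of the scores,*
$$\sum_Sw(S)\{u(S)-\ell(S)\}\le\mathrm{TV}(w,w')+P(|X'\setminus X|<k).\tag{8}$$

If $J$ is not hierarchical, one may take $U$ to be its hull, the smallest hierarchical family containing it. Under the remaining assumptions and the tuning of Theorem 1, $u$ still misses a vanishing share of $J$. Likewise, $\ell$ selects a vanishing share outside the hull.

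## 4. Comparison with the Adaptive vennLasso

Let $\bar S$ be the family of nonempty subsets of $S$. In the balanced design, after rescaling, the adaptive estimator of Huling et al. (2018) for model (1) minimizes
$$\frac12\sum_{S\ne\varnothing}(Y_S-\xi_S)^2+\lambda_0\sum_{S\ne\varnothing}\|Y_{\bar S}\|_2^{-\gamma}\,\|\xi_{\bar S}\|_2.\tag{9}$$
Let $\hat J_{\lambda_0}$ be the support of the minimizer.

**Theorem 4.** *Assume model (1) with the balanced design. Fix $\gamma>0$, and suppose that $\log(1+\sqrt n\,\|\beta\|_\infty)=o(\sqrt C)$. Then, in probability,*
$$\sup_{\lambda_0>0}\ \min_j\ w\big(\hat J_{\lambda_0}\,\triangle\,\{S:|S|>j\}\big)\to0 .$$
*In particular, if $J=\{S:1\in S\}$, then $\inf_{\lambda_0>0}w(\hat J_{\lambda_0}\triangle J)\to1/2$ in probability.*

In this regime, the estimator selects subpopulations essentially by their number of conditions. It cannot learn that a covariate matters precisely for patients with diabetes, even when the effects are $\exp(C^{1/3})$ standard errors. The reason is that its weights are dominated by the sizes of the groups. This is compatible with the fixed-$C$ oracle property. Yan and Bien (2017) describe a related dependence of overlapping group shrinkage on depth.

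## 5. Discussion

In the model studied here, an assumption about the positions of zeros allows effects far below the noise level to be located. Its value is limited mainly by how unequal the effects may be. Knowledge that effects have comparable magnitudes is therefore useful even when nothing is known about their signs.

The results have limitations. The limits concern large $C$ and do not rank methods for three or four conditions. The optimal tuning uses $b$ and $\rho$, and the selected family is randomized and need not itself be hierarchical. Theorem 3 accepts any bounded scores with the stated means, but we have not constructed such scores for logistic regression. The exact limit also relies on independent conditions, and its form for correlated conditions remains open.

## Supplementary Material

### A. Proof of Theorem 3

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). Let $Z_j$ be independent, centered, symmetric $K\times K$ matrices with $Z_j^2\preceq B_j^2$ for fixed symmetric $B_j$. Then
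$$P\Big\{\lambda_{\max}\Big(\sum_jZ_j\Big)\ge x\Big\}\le K\exp\Big\{-x^2\Big/\Big(8\Big\|\sum_jB_j^2\Big\|\Big)\Big\}.$$
Let $e_S$ be the coordinate vectors. Take $Z_S=\pm\{T_S-g(S)\}\Pi e_Se_S^\top\Pi$ and $B_S=2\Pi e_Se_S^\top\Pi$. Then $\|\sum_SB_S^2\|\le4\max_S\Pi_{SS}$. With probability at least $1-2Ke^{-2C}\ge1-2e^{-C}$, we therefore have
$$\|\Pi\operatorname{diag}(T-g)\Pi\|\le\eta.$$
This is trivially true if $\Pi=0$. Work on this event, and write $\langle f,h\rangle=\sum_Sw(S)f(S)h(S)$, with norm $\|\cdot\|_w$. Then
$$\langle g,h^2\rangle+\eta\|h\|_w^2\le Q(h)\le\langle g,h^2\rangle+3\eta\|h\|_w^2\qquad(h\in\mathcal H).\tag{10}$$
In particular, $Q$ is positive definite on $\mathcal H$.

*The outer estimate.* Since $L\ge0$ and $L(0)=1/2$, comparison with $h=0$ in (3) gives $\lambda Q(\hat h)\le1$. Also $1-\psi(x)\le|x|$. By Cauchy–Schwarz and (10),
$$\sum_{g(S)\ge\theta}w(S)\{1-u(S)\}\le\{\theta^{-1}\langle g,\hat h^2\rangle\}^{1/2}\le(\lambda\theta)^{-1/2}=\epsilon.$$

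*The inner estimate.* Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. The first-order condition for (3), followed by Cauchy–Schwarz for $Q$, gives
$$\langle u,h\rangle=\lambda Q(\hat h,h)\le\{\lambda Q(h)\}^{1/2}\qquad(h\in\mathcal H).\tag{11}$$
Define $f(S)=\sum_{S'\notin U}\Gamma(S,S')/w(S)\in[0,1]$. Since $U$ is hierarchical and $X\subseteq X'$, the function $f$ vanishes on $U$. Hence $gf=0$ pointwise.

Let $f_0$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection of $f$ onto $\mathcal H$. We have $\sqrt w\,f=A(\sqrt{w'}\,1_{U^c})$ and $\|(I-\Pi)A\|^2\le\tau$. Therefore $\|f-f_0\|_w^2\le\tau$, and
$$\langle g,f_0^2\rangle=\langle g,(f_0-f)^2\rangle\le G\tau .$$
As $\|f_0\|_w\le1$, (10) gives $\lambda Q(f_0)\le\lambda(G\tau+3\eta)=\epsilon^2$. By (11),
$$\sum_{S'\notin U}w'(S')\ell(S')=\langle u,f\rangle\le\sqrt\tau+\langle u,f_0\rangle\le\sqrt\tau+\epsilon.$$
To pass from $w'$ to $w$, note that $\pi_i'(1-\pi_i')\ge v_i(1-t\pi_i)\ge v_i/2$. Thus
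$$\sum_S\frac{w(S)^2}{w'(S)}=\prod_i\Big\{1+\frac{t^2v_i^2}{\pi_i'(1-\pi_i')}\Big\}\le e^{2t^2\sigma^2}.$$
Cauchy–Schwarz and $\ell^2\le\ell$ complete the proof of (7).

*The width of the bracket.* By (4),
$$\sum_Sw(S)u(S)-\sum_Sw'(S)\ell(S)\le P(|X'\setminus X|<k).$$
Since $0\le\ell\le1$, we also have $\sum_S\{w'(S)-w(S)\}\ell(S)\le\mathrm{TV}(w,w')$. Adding these gives (8). ∎

### B. Two Lemmas for the Upper Bounds

The first lemma bounds $\eta$. It uses an even-moment count of the kind that underlies hypercontractivity (Bonami, 1970).

**Lemma 1.** *For every integer $q\ge1$ with $qt\le1$,*
$$\max_S\Pi_{SS}\le\{\tau^{-1}(qt)^ke^{2t\sigma^2}\}^q.$$

*Proof.* The entry $A_{SS'}$ is zero unless $S\subseteq S'$ and $F=S'\setminus S$ has at least $k$ elements. In that case,
$$A_{SS'}^2=P(X'=S'\mid X=S)\,P(X=S\mid X'=S')\le\prod_{i\in F}t\pi_i\,\frac{tv_i}{\pi_i'}\le\prod_{i\in F}t^2v_i .$$
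Since $qt\le1$, it follows that $A_{SS'}\le(qt)^{k/2}\prod_{i\in F}(tv_i/q)^{1/2}$.

A diagonal entry of $(AA^\top)^q$ is a sum over closed walks of $2q$ steps. Given its starting point, a walk is determined by the sets $F_1,\dots,F_{2q}$ of conditions that it switches. Each condition belongs to an even number of these sets. Summing over all sequences of sets with this parity property gives
$$\{(AA^\top)^q\}_{SS}\le(qt)^{qk}\prod_i\sum_{j=0}^q\binom{2q}{2j}\Big(\frac{tv_i}q\Big)^j\le(qt)^{qk}\prod_i\cosh\big(2\sqrt{qtv_i}\big)\le(qt)^{qk}e^{2qt\sigma^2}.$$
Finally, $\Pi\preceq\tau^{-q}(AA^\top)^q$. ∎

**Lemma 2.** *Assume (C.1). Fix $a>0$, and take $t=2a/\sigma$, $0\le k\le2a\sigma-\sigma^{2/3}$, and $\lambda$ as in Theorem 3. Suppose that, for every $\beta\in\Omega(b,\rho)$, the scores (2) satisfy $g\le G$ everywhere and $g\ge\theta$ on $J\cap W$. If $w(W)\to1$, $\tau\to0$, and $(G\tau+\eta)/\theta\to0$, then (5) holds with $a$ in place of $a_0$.*

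*Proof.* The first part of (5) follows from (7) with $U=J$. For the second, use the identity
$$\mathrm{FP}(u)+\mathrm{FN}(\ell)=\sum_Sw(S)\{u(S)-\ell(S)\}+\mathrm{FN}(u)+\mathrm{FP}(\ell).$$
It remains to find the limit of the right side of (8). The count $|X'\setminus X|$ has mean $2a\sigma$ and variance at most $2a\sigma$. Hence $P(|X'\setminus X|<k)\to0$ by Chebyshev's inequality.

Put $X_i=1\{i\in X\}$. Then $w'(X)/w(X)=\prod_i\{1+t(X_i-\pi_i)\}$, so
$$\log\frac{w'(X)}{w(X)}=t(|X|-m)-\frac{t^2}2\sum_i(X_i-\pi_i)^2+O(Ct^3)\xrightarrow{d}N(-2a^2,4a^2).$$
Consequently $\mathrm{TV}(w,w')=\mathrm E\{1-w'(X)/w(X)\}_+\to2\Phi(a)-1$. ∎

### C. Two Lemmas for the Lower Bounds

Matching the moments of two priors is a technique of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) used it to hide the size of a support. We combine it with randomly generated hierarchical families, in the spirit of Talagrand (1996).

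**Lemma 3.** *Let $0<x\le1/(4C^2)$. There are probability measures $\nu_0$ on $\{0\}\cup[C^{-2},1]$ and $\nu_1$ on $[x,1]$ that have the same first $C$ moments and satisfy $\nu_0((0,1])\le4C^2x$.*

*Proof.* Put $y=C^2x\le1/4$. Lagrange interpolation gives $p(x)=\sum_{j=0}^Cc_j\,p(j^2/C^2)$ for every polynomial $p$ of degree at most $C$. Here $c_0=\prod_{i=1}^C(1-y/i^2)\in(0,1]$, and for $j\ge1$,
$$|c_j|=\frac{2yc_0}{j^2-y}\,\frac{(C!)^2}{(C-j)!\,(C+j)!}\le\frac{2y}{j^2-1/4}.$$
Thus $\sum_{j\ge1}|c_j|\le4y$. Let $\nu_0$ be proportional to $\sum_j(c_j)_+\delta_{j^2/C^2}$, and let $\nu_1$ be proportional to $\delta_x+\sum_j(-c_j)_+\delta_{j^2/C^2}$. Before normalization, these measures have the same moments of orders $0,\dots,C$. Their common mass is at least one, which gives the stated bound. ∎

**Lemma 4.** *Suppose that $n_S$ is nonincreasing under inclusion, and let $0<\mu_*\le M\le\rho\mu_*$. Let $0\le r\le j_0<j_1\le C$ be integers, and put $d=j_1-j_0$. Assume that*
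$$C(r+d)\le j_0^2,\qquad\binom CrM^4\le1,\qquad \delta:=12C^3\Big(\frac{\mu_*}M\Big)^2\Big\{\frac{eC}{\max(r,d)}\Big\}^d\to0.\tag{12}$$
*Let $B=\{S:j_0\le|S|\le j_1\}$ and $W_*=\{S:b\sqrt{n_S}\le\mu_*\}$. Then, uniformly over rules $s$,*
$$\sup\mathrm E\,\mathrm{FP}(s)+\sup\mathrm E\,\mathrm{FN}(s)\ge w(B\cap W_*)-o(1).$$

*Proof.* Take $C$ large enough that $\delta\le1$. Note that (12) forces $j_0\ge1$.

*Step 1: two priors.* Call the sets of size $j_0-r$ *seeds*. For $0\le i\le d$, put
$$D_{j_0+i}=\binom{j_0+i}{j_0-r}\Big/\binom{j_0}{r}=\prod_{p=1}^i\frac{j_0+p}{r+p}.$$
These numbers lie between $1$ and $\bar D=\{eC/\max(r,d)\}^d$. Let $x=3C\mu_*^2/\{M^2\binom{j_0}r\}$. For $j_0\le j\le j_1$,
$$4C^2x\binom j{j_0-r}\le\delta.\tag{13}$$
In particular, Lemma 3 applies to $x$.

Under prior $P_0$, give the seeds $F$ independent values $\zeta_F\sim\nu_0$. Under prior $P_1$, use $\nu_1$ instead. For $S\in B$, let $V_S$ be the sum of $\zeta_F$ over the seeds $F\subseteq S$. With independent fair signs, set
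$$\xi_S=\pm\Big(\frac{M^2V_S}{3C\,D_{|S|}}\Big)^{1/2}.$$
Set $\xi_S=0$ for $|S|<j_0$, and $\xi_S=\mu_*$ for $|S|>j_1$. The support of $\xi$ is always hierarchical.

Under $P_1$, every seed value is at least $x$, so $|\xi_S|\ge\mu_*$ throughout $B$. Under $P_0$, (13) and a union bound give
$$P_0(\xi_S\ne0)\le\delta\qquad(S\in B).\tag{14}$$
Moreover, a nonzero $\xi_S$ in $B$ then satisfies $\xi_S^2\ge M^2/(3C^3\bar D)=4\mu_*^2/\delta\ge\mu_*^2$.

Now let the seed values be independent, each with either of the two laws. The common mean of these laws is at most $4C^2x$, so $\mathrm EV_S\le\delta\le1$ by (13). Since $0\le\zeta_F\le1$, we get $\mathrm Ee^{V_S}\le e^{(e-1)\mathrm EV_S}\le e^2$. Hence
$$P\Big(\max_{S\in B}V_S>2C\Big)\le2^Ce^{2-2C}.\tag{15}$$
Outside this event, $|\xi_S|\le M$ for all $S$.

*Step 2: the priors cannot be distinguished.* Consider observations $\tilde Y_S\sim N(\xi_S,1)$, independent given $\xi$. Change the seed laws from $\nu_0$ to $\nu_1$ one at a time.

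Fix the seed $F$ being changed, and condition on all other seed values. Only observations in $B_F=\{S\in B:S\supseteq F\}$ depend on $\zeta_F$, and the remaining observations are conditionally independent of these. For $S\in B_F$, write $V_S^-=V_S-\zeta_F$. Except on an event with probability bounded by (15), all $V_S^-\le2C$. Suppose this holds.

For complex $\zeta$, put $x_S(\zeta)=M^2(V_S^-+\zeta)/(3CD_{|S|})$. If $|\zeta|\le C$, then $|x_S(\zeta)|\le M^2/D_{|S|}$, so
$$\sum_{S\in B_F}|x_S(\zeta)|^2\le M^4\sum_{i=0}^d\binom{C-j_0+r}{r+i}D_{j_0+i}^{-2}\le(d+1)\binom CrM^4\le C.\tag{16}$$
The second inequality holds because the ratio of term $i+1$ to term $i$ is
$$\frac{(C-j_0-i)(r+i+1)}{(j_0+i+1)^2}\le\frac{C(r+d)}{j_0^2}\le1.$$

Given $\zeta_F=\zeta$, the observations in $B_F$ have density
$$\Psi_\zeta(y)=\prod_{S\in B_F}e^{-x_S(\zeta)/2}\cosh\{y_S\sqrt{x_S(\zeta)}\}=\prod_{S\in B_F}\sum_{p\ge0}\frac{x_S(\zeta)^p\,\mathrm{He}_{2p}(y_S)}{(2p)!}$$
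with respect to standard Gaussian measure. The Hermite polynomials $\mathrm{He}_p$ are orthogonal for this measure, with squared norms $p!$. Thus $\zeta\mapsto\Psi_\zeta$ is an entire function with values in Gaussian $L^2$. By (16),
$$\|\Psi_\zeta\|_{L^2}^2=\prod_{S\in B_F}\cosh|x_S(\zeta)|\le e^{C/2}\qquad(|\zeta|\le C).$$
By Cauchy's estimate, its $p$th Taylor coefficient at zero has norm at most $e^{C/4}C^{-p}$.

The moments of $\nu_0$ and $\nu_1$ agree through order $C$ and differ by at most one thereafter. Changing this seed therefore moves the conditional law of the data, in total variation, by at most
$$\tfrac12\sum_{p>C}e^{C/4}C^{-p}\le e^{C/4}C^{-C}.$$
There are at most $2^C$ seeds. Including the exceptional events, the laws of $\tilde Y$ under $P_0$ and $P_1$ are at total variation distance at most
$$2^C\big(e^{C/4}C^{-C}+2^Ce^{2-2C}\big)\to0.$$

*Step 3: return to model (1).* Set $\beta_S=(b/\mu_*)\,\xi_S\,1\{S\in W_*\}$. The family $W_*$ is hierarchical. By Step 1, $\beta\in\Omega(b,\rho)$ with probability $1-o(1)$ under both priors.

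We have $\sqrt{n_S}\beta_S=c_S\xi_S$ for nonrandom $c_S\in[0,1]$. The data $Y_S$ can thus be generated by adding independent $N(0,1-c_S^2)$ noise to $c_S\tilde Y_S$. Hence the two laws of $Y$ are also at distance $o(1)$.

Let $Z=\sum_{S\in B\cap W_*}w(S)s(S)\in[0,1]$. By (14), $\mathrm E_0\mathrm{FP}(s)\ge\mathrm E_0Z-\delta$. Also $\mathrm E_1\mathrm{FN}(s)\ge w(B\cap W_*)-\mathrm E_1Z$, and $|\mathrm E_0Z-\mathrm E_1Z|=o(1)$. Add the two inequalities. The losses are at most one, so the prior mass outside $\Omega(b,\rho)$ contributes only $o(1)$. ∎

### D. Proofs of Theorem 1 and Corollary 1

By (C.2), choose $0\le z_C=o(\Lambda)$ such that $W=\{S:|\log(n_S/n)|\le2z_C\}$ has $w(W)\to1$. Put $\mu_\pm=\mu e^{\pm z_C}$, so that $\mu_-\le b\sqrt{n_S}\le\mu_+$ on $W$. Condition (C.3) implies $\log(1/\mu)\ge\{\alpha-o(1)\}\Lambda$. Hence $\mu_\pm\to0$ and $\log(1/\mu_\pm)\sim\log(1/\mu)$.

*Upper bound.* Fix $a>a_0$, and take
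$$t=\frac{2a}\sigma,\qquad k=2a\sigma-\sigma^{2/3},\qquad\theta=\frac{\mu_-^2}5,\qquad G=\min(1,\rho^2\mu_+^2).$$
For $y\ge0$ we have $\min(y,1)/5\le1-e^{-y/4}\le\min(y,1)$. The scores therefore satisfy the bounds in Lemma 2. By (C.3), $\log(G/\theta)=\{2\alpha+o(1)\}\Lambda$. Next take
$$q=\lceil3k^{-1}\log(1/\theta)\rceil=\sigma^{\kappa-1+o(1)},\qquad\tau=(eqt)^ke^{2t\sigma^2}.$$
Then $qt=\sigma^{\kappa-2+o(1)}\to0$ and $\log\tau=-\{2a(2-\kappa)+o(1)\}\Lambda$. Since $a(2-\kappa)>\alpha$, both $\tau$ and $G\tau/\theta$ tend to zero.

Lemma 1 gives $\max_S\Pi_{SS}\le e^{-qk}\le\theta^3$, so $\eta/\theta\le8\sqrt{C\theta}\to0$. Lemma 2 now gives (5) with $a$ in place of $a_0$. Letting $a$ decrease to $a_0$ sufficiently slowly proves (5).

*Lower bound.* Fix $0<a<a_0$. In Lemma 4, take
$$\mu_*=\mu_+,\quad M=\min(1,\rho\mu_+),\quad j_0=\lceil m-a\sigma\rceil,\quad j_1=\lfloor m+a\sigma\rfloor,\quad r=\Big\lfloor\frac{4\log(1/M)}{\log C}\Big\rfloor.$$
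Then $d\sim2a\sigma$, $\log(M/\mu_*)=\{\alpha+o(1)\}\Lambda$, and $\binom Cr\le C^r\le M^{-4}$.

We claim that $\max(r,d)=\sigma^{\kappa+o(1)}$. If $\kappa=1$, this follows from $r\le\sigma^{1+o(1)}$ and $d\sim2a\sigma$. If $\kappa>1$, it follows from $\log(1/M)=\log(1/\mu_+)-O(\Lambda)=\sigma^{\kappa+o(1)}$.

Thus $r+d=o(C)$. Since $\sigma^2\le m\le C/2$, the level $j_0$ is of order $C$. For large $C$, we therefore have $r\le j_0<j_1\le C$ and $C(r+d)\le j_0^2$. Finally,
$$\log\delta=\{2a(2-\kappa)-2\alpha+o(1)\}\Lambda\to-\infty.$$
So (12) holds. We have $W\subseteq W_*$, and $w(B)\to2\Phi(a)-1$ by the central limit theorem. Applying Lemma 4 and letting $a$ increase to $a_0$ proves (6).

By linearity, (5) bounds the limiting maximal risk of $\hat s$ by $\Phi(a_0)-1/2$. The maximal risk of any rule is at least half the sum in (6). This proves Theorem 1.

For $0<a<\infty$, Corollary 1 is the case $\rho=\infty$, $\alpha=a$, $\kappa=1$. The cases $a=0$ and $a=\infty$ follow because $R_C(b,\infty)$ is nonincreasing in $b$ and lies in $[0,1/2]$. ∎

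### E. Proof of Theorem 2

*Sufficiency in (i).* Fix $a>0$, and let $W$ contain all subpopulations. Take
$$t=2a/\sigma,\qquad k=0,\qquad\theta=\mu^2/5,\qquad G=\rho^2\mu^2,\qquad\tau=1/(C\rho^2).$$
Then $G\tau/\theta=5/C$.

Since $k=0$, the matrix $AA^\top$ is the $C$th tensor power of a $2\times2$ matrix. That matrix has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $1$ and $(2-t)/(2+t)\le e^{-t}$. The range of $\Pi$ is thus spanned by Walsh vectors of degree at most $t^{-1}\log(C\rho^2)=o(C)$. There are $K^{o(1)}$ such vectors, and after normalization their entries are $\pm K^{-1/2}$.

Hence $\Pi_{SS}=K^{-1+o(1)}$, and $\eta/\theta=K^{2c-1/2+o(1)}\to0$. Lemma 2 bounds the limiting maximal risk of $\hat s$ by $\Phi(a)-1/2$. Let $a$ decrease to zero sufficiently slowly.

*Necessity in (i).* Suppose that $\log\rho\ge c_1\sqrt C$ along a subsequence, with $c_1>0$. Choose $c_2\in(0,1/4)$ such that $c_2\log(e/c_2)\le c\log2$. In Lemma 4, take $\mu_*=\mu$, $M=\mu e^{c_1\sqrt C}$, and $r=\lfloor c_2C\rfloor$, with $j_0,j_1$ as in Section D.

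Since $j_0\sim C/2$ and $\binom Cr\le K^c$, the first two conditions of (12) hold for large $C$. Since $d\le a\sqrt C$,
$$\log\delta\le\{a\log(e/c_2)-2c_1+o(1)\}\sqrt C.$$
For a sufficiently small constant $a>0$, this tends to $-\infty$. Along the subsequence, $\liminf R_C\ge\Phi(a)-1/2>0$.

*Part (ii).* Compare $\beta=0$ with the prior that assigns independent, equally likely values $\pm b$ to the nonempty subpopulations. Both are supported in $\Omega(b,\rho)$. The chi-squared divergence between the laws of the data is
$$\cosh(\mu^2)^{K-1}-1\le e^{K\mu^4/2}-1\to0.$$
The two supports differ on a share $1-1/K$ of the population. The final argument of Lemma 4 gives $\liminf R_C\ge1/2$, and tossing a coin attains this value. ∎

### F. Proof of Theorem 4

Put $\bar Y=C+\sqrt n\|\beta\|_\infty$, so that $\log\bar Y=o(\sqrt C)$. With probability tending to one, the following statements hold.

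(a) $0<|Y_S|\le\bar Y$ for every $S$.

(b) $\|Y_{\bar S}\|_2^2\ge2^{|S|}/4$ whenever $|S|\ge C/5$.

(c) Every $S$ with $|S|\ge C/4$ has a subset $S^-$ of size $|S|-1$ with $|Y_{S^-}|>1/C$.

Statement (a) follows from a Gaussian union bound. For (b), each coordinate satisfies $P(|Y_S|\ge1)>0.31$, so Hoeffding's inequality and a union bound apply. Statement (c) fails with probability at most $2^CC^{-C/4}$.

Work on this event, which does not depend on $\lambda_0$. Let $\hat\xi$ minimize (9). Put $j^*=(2/\gamma)\log_2\lambda_0$ and $\omega_S=\lambda_0\|Y_{\bar S}\|_2^{-\gamma}$.

*Low levels are not selected.* By (a), $\|Y_{\bar S}\|_2\le2^{|S|/2}\bar Y$. Hence $\omega_S\ge\bar Y$ whenever
$$|S|\le j_-:=j^*-2(1+1/\gamma)\log_2\bar Y.$$
Set all coordinates of $\hat\xi$ at these levels to zero. With sums over these coordinates, the squared error term increases by at most $\bar Y\sum|\hat\xi_S|-\frac12\sum\hat\xi_S^2$. The penalty decreases by at least $\sum\omega_S|\hat\xi_S|$. By optimality, these coordinates were already zero.

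*High levels are selected.* Call a group $\bar S$ *null* if $\hat\xi_{\bar S}=0$. The norm of a group that is not null has zero derivative in every zero coordinate. The optimality conditions therefore give, whenever $\hat\xi_F=0$,
$$|Y_F|\le\sum_{S\supseteq F:\ \bar S\text{ null}}\omega_S.\tag{17}$$
By (a), every zero coordinate thus belongs to a null group.

Let $S$ have the largest size among the sets with $\bar S$ null, and suppose that $|S|\ge C/4$. Apply (17) to the set $S^-$ from (c). At most $C+1$ null groups contain it, and each is indexed by a set of size $|S|-1$ or $|S|$. By (b),
$$1/C<(C+1)\{2\cdot2^{(j^*-|S|+1)/2}\}^\gamma .$$
It follows that
$$|S|<j_+:=j^*+3+(2/\gamma)\log_2\{C(C+1)\}.$$
Every subpopulation with at least $\max(C/4,j_+)$ conditions is therefore selected.

*Conclusion.* The families $\hat J_{\lambda_0}$ and $\{S:|S|>j^*\}$ can differ only below level $C/4$ and at levels in $[j_-,j_+]$. The first region has vanishing mass. The second has $o(\sqrt C)$ levels, each of mass $O(C^{-1/2})$. Both bounds are uniform in $\lambda_0$, which proves the first claim.

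Uniformly in $j$, the events $\{|X|>j\}$ and $\{|X\setminus\{1\}|>j\}$ differ with probability $O(C^{-1/2})$. The latter event is independent of $\{1\in X\}$ and so disagrees with it with probability $1/2$. This proves the second claim. ∎
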